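\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Fundamental Limits of Sealing a Packet Flow Against Covert Bit Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soltani, Goeckel, Towsley, and Houmansadr showed that a covert sender, Alice, can insert $\Theta(\sqrt n)$ bits in $n$ packets whose sizes are independent and identically distributed (i.i.d.). We determine how much of this law survives when the defender may pad a constant number of packets first. The original sizes are i.i.d.\ with a fixed distribution on finitely many, and at least two, values. A guard with a look-ahead of $\ell$ packets, who shares no secret with the warden, pads at most $R$ packets. Alice then sees the whole flow and can only enlarge packets, and the warden sees only sizes. No party is computationally bounded. For fixed $R\ge1$, a fixed covertness level, and all $1\le\ell\le n$, we prove that the best guard leaves Alice
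\[
\frac{\sqrt n}{\ell^{R-1}\min\{\ell,\sqrt{\ell\ln(e+n/\ell^{2R})}\}}
\]
bits, up to constant factors and rounding. With full look-ahead, padding one packet therefore reduces $\sqrt n$ to $\mathcal O(1)$. Padding two packets prevents the covert insertion of even one bit, and a look-ahead of order $n^{1/3}$ is necessary and sufficient for this. The upper bound is a probabilistic construction. The lower bound holds against every guard, including randomized ones.
\end{abstract}

\textbf{Keywords: Covert Communication, Bit Insertion, Square Root Law, Active Warden, Monotone Functions}

\section{Introduction}
\IEEEPARstart{A}{} network operator who wants to stop hidden traffic needs to know how much of it can escape detection. In many models the answer is the square root of the amount of legitimate activity. This holds for Gaussian channels~\cite{bash}, for steganography in Markov covers~\cite{filler}, for packet insertion~\cite{packet}, and for job insertion in queues~\cite{queue}.

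Soltani et al.~\cite{source} proved such a law for bit insertion. Jack sends $n$ packets to Steve. Along the way, Alice appends bits to some of them, the warden Willie inspects the sizes, and Bob strips the added bits. For i.i.d.\ sizes, Alice can covertly insert order $\sqrt n$ bits and no more. The same paper proposes an extension to dependent sizes, in which the law persists whenever a constant fraction of the sizes are not determined by their predecessors.

The usual way to close such a channel is an active warden that normalizes the traffic~\cite{fisk,cankaya}. For packet sizes, this means padding every packet to the maximum, which changes order $n$ packets. Alternatively, an upstream device that shares a secret with Willie could authenticate the sizes.

This paper asks what can be done with no secret and almost no padding. We place a \emph{guard} between Jack and Alice. It sees $\ell$ packets ahead and may pad $R$ packets in the entire flow, where $R$ is a constant. Its rule and Willie's test are public. Define
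\begin{equation}\label{eq:bstar}
\tau=\frac{n}{\ell^{2R}},\qquad w=\min\{\ell,\sqrt{\ell\ln(e+\tau)}\},\qquad b^*=\frac{\sqrt n}{\ell^{R-1}w}.
\end{equation}
Fix $R$, the error level, and an i.i.d.\ size distribution with finite support of size at least two. We construct a guard that lets Willie detect any insertion of more than $Cb^*$ bits (Theorem~\ref{thm:guard}). We then show that, against every guard, an Alice who sees the whole flow can covertly insert $\lfloor cb^*\rfloor$ bits (Theorem~\ref{thm:alice}). Neither strategy is claimed to be computationally efficient. Thus the achievability result of~\cite{source} extends to all guards with bounded $R$ and bounded look-ahead. With unbounded look-ahead, it fails already for some flows that differ from an i.i.d.\ flow in one packet.

The guard uses a function of the flow that grows by at least one with every inserted bit, and it steers this function into an interval of length $\mathcal O(b^*)$. Alice can evaluate the function but cannot decrease it. Each of the first $R-1$ padded packets gives the guard order $\ell$ choices. The last one makes these choices irreversible, and it gives only order $w$ choices. The lower bound shows that every guard must pay for one such irreversible step.

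Several ingredients are classical. Codes that detect all one-directional errors are antichains~\cite{berger,kovacevic}, and Berger~\cite{berger} builds them by appending a check on the weight. Our guard cannot append anything. It writes on random data by one-directional changes, as in write-once memories~\cite{rivest}, using the checksum of~\cite{vt} and a labeled version of Talagrand's random monotone function~\cite{talagrand}. The closest earlier results concern the boundary of an antichain in the Boolean cube~\cite{fkk,kostochka}. In particular, F\"uredi, Kahn, and Kleitman~\cite{fkk} found an antichain that a constant fraction of the cube can reach by one upward step. This corresponds to $R=1$, $\ell=n$, and two equally likely sizes. Our contribution is the exact order for every $\ell$ and every fixed $R$. We know of no earlier bound that involves the look-ahead.

Section~\ref{sec:model} gives the model. Section~\ref{sec:guard} constructs the guard, and Section~\ref{sec:alice} proves the lower bound. Sections~\ref{sec:dis}, \ref{sec:future}, and~\ref{sec:con} contain the discussion, open questions, and conclusion. Three auxiliary lemmas are proved in the Appendix.

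\section{System Model and Metrics}\label{sec:model}

\subsection{System Model}
Jack's packet sizes $X=(X_1,\dots,X_n)$ are i.i.d.\ with a probability mass function (pmf) $f$. Its support is a set of integers $\cS=\{S_1<\dots<S_K\}$ with $K\ge2$. Let $\mu$ and $\sigma^2$ be its mean and variance, and let $f_0=\min_{x\in\cS}f(x)$. We write $\nu$ for the product measure with marginals $f$, in any dimension. Vectors are ordered coordinatewise, and $|x|$ is the sum of the coordinates of a vector $x$.

An \emph{$(R,\ell)$-guard} maps $X$ to a flow $Z\in\cS^n$ such that:
\begin{itemize}
\item $Z\ge X$, and $Z_i\ne X_i$ for at most $R$ indices $i$;
\item $Z_i$ depends only on $X_1,\dots,X_{\min\{n,i+\ell-1\}}$ and on private randomness independent of $X$.
\end{itemize}
Alice observes all of $Z$ and outputs, possibly at random, an integer vector $Y\ge Z$. As in~\cite{source}, she does not alter or remove the bits that she receives, and we measure her performance by the number of bits she adds. She \emph{inserts $b$ bits} if $|Y|-|Z|\ge b$ always holds. Everyone knows $n$, $f$, and the guard's rule.

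\subsection{Hypothesis Testing}
Willie observes $Z$ under $H_0$ and $Y$ under $H_1$. Denote their laws by $\PP_0$ and $\PP_1$. A test with false alarm probability $\PP_{FA}$ and missed detection probability $\PP_{MD}$ has error $(\PP_{FA}+\PP_{MD})/2$. The smallest possible error is
\begin{equation}\label{eq:pe}
\PP_e=\tfrac12\bigl(1-d_{TV}(\PP_0,\PP_1)\bigr),
\end{equation}
where $d_{TV}$ is the total variation distance. A test \emph{accepts} a flow when it decides $H_0$.

\subsection{Covertness}
Fix $\epsilon\in(0,1/2)$. Alice is \emph{covert} if $\PP_e\ge\frac12-\epsilon$. Let $B(n,R,\ell)$ be the minimum, over all $(R,\ell)$-guards, of the largest integer number of bits that she can insert covertly.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $f$, $R$, and the error parameter. Since $\sqrt\ell\le w\le\sqrt{\ell\ln(e+\tau)}$, definition~\eqref{eq:bstar} gives
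\begin{equation}\label{eq:bsq}
\frac{\ell\tau}{\ln(e+\tau)}\le(b^*)^2\le\ell\tau\le\frac n\ell .
\end{equation}

\section{A Guard That Seals the Flow}\label{sec:guard}
In this section, we construct the guard and Willie's test.

\begin{thm}\label{thm:guard}
Fix $f$, $R\ge1$, and $\epsilon\in(0,1/2)$. There is a constant $C$ such that, for all $1\le\ell\le n$, some deterministic $(R,\ell)$-guard and some deterministic test satisfy the following:
\begin{enumerate}
\item $\PP_{FA}\le\epsilon$;
\item if the test accepts $z$, then it rejects every $y\ge z$ with $|y|-|z|>Cb^*$.
\end{enumerate}
Hence, for every strategy of Alice, the probability that she adds more than $Cb^*$ bits and is not detected is at most $\epsilon$.
\end{thm}

To \emph{promote} a packet is to pad it from size $S_{K-1}$ to size $S_K$. Our guard uses only promotions. Put $d=S_K-S_{K-1}$. The following lemma, proved in the Appendix, supplies the irreversible step.

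\begin{lem}\label{lem:seal}
For every $\eta\in(0,1)$ there are constants $c_1$ and $s_0$ with the following property. Let $s\ge s_0$, $m\ge1$, and $M=\lfloor c_1\min\{s,\sqrt{s\ln(em)}\}\rfloor$. Then there are a set $\mathcal G\subseteq(\cS^s)^m$ with $\nu(\mathcal G)\ge1-\eta$ and random nondecreasing functions $\lambda_1,\dots,\lambda_m:\cS^s\to\mathbb Z_{\ge0}$ such that, for each $(x^{(1)},\dots,x^{(m)})\in\mathcal G$ and each $j\in\{1,\dots,M\}$, with probability at least $1-\eta$:
\begin{itemize}
\item $\lambda_t(x^{(t)})=0$ for every $t$; and
\item for some $t$, a single promotion in $x^{(t)}$ makes $\lambda_t$ equal to $j$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
If $\ell$ is below a constant $\ell_0$, then $b^*\ge\sqrt n/\ell_0^R$. In this case the guard does nothing, Willie accepts when $\bigl||y|-n\mu\bigr|\le\sigma\sqrt{n/\epsilon}$, and Chebyshev's inequality proves the theorem. We may therefore assume that $\ell$ is large.

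\textbf{Construction}: Let $\eta=\epsilon/6$, $s=\lfloor\ell/2\rfloor$, and $m=\max\{1,\lfloor\sqrt\tau\rfloor\}$. Take $M$, $\mathcal G$, and the $\lambda_t$ from Lemma~\ref{lem:seal}. Since $(em)^2\ge e+\tau$, we have $M\ge cw\ge c\sqrt\ell$.

Choose a constant integer $r$ with $R(1-f_0)^r\le\eta$. Let $p=\lfloor c_2\ell\rfloor$ and $h=(R-1)rp$, with $c_2$ small enough that
\begin{equation}\label{eq:h}
h\le s,\qquad \sigma^2h\le\eta(M/8)^2 .
\end{equation}
As $\ell$ is large, $s\ge s_0$, $p\ge1$, and $M\ge16$.

Split the last $ms$ packets of a flow $z$ into \emph{seal blocks} $z^{(1)},\dots,z^{(m)}$ of length $s$. Let $J$ consist of the $h$ packets just before them. These packets fit in the flow, because $h+ms\le m\ell\le n$.

Split $J$ into $R-1$ groups, and number the packets of each group $1,\dots,rp$. Each group receives an independent uniform offset in $\mathbb Z_p$. Its \emph{digit} is the offset plus the sum of the numbers of its packets of size $S_K$, modulo $p$. Reading the digits in base $p$ gives an integer $\chi(z_J)\in[0,H)$, where $H=p^{R-1}$. If $R=1$, then $J$ is empty, $\chi=0$, and $H=1$. The offsets and the $\lambda_t$ are drawn independently of $X$ and will be fixed later.

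Define
\begin{align}
g&=\Bigl\lceil\frac{8\sigma\sqrt{n/\eta}}{HM}\Bigr\rceil,\nonumber\\
\Psi(z)&=|z|+g\Bigl(\chi(z_J)+H|z_J|+H\sum_{t=1}^m\lambda_t(z^{(t)})\Bigr),\label{eq:psi}\\
T&=\bigl\lfloor n\mu+Rd+gH\bigl(h\mu+(R-1)d+M/2\bigr)\bigr\rfloor.\nonumber
\end{align}
Let $\Delta=0$ if $m=1$, and let $\Delta=\sigma\sqrt{ms/\eta}+1$ otherwise. Willie accepts $y$ if and only if
\begin{equation}\label{eq:test}
y\in\cS^n\quad\text{and}\quad T-\Delta\le\Psi(y)\le T+g-1+\Delta .
\end{equation}

The guard forwards the first $n-h-ms$ packets unchanged. At that point it can see all of $J$ and the first seal block, since $h+s\le\ell$. It forms an estimate $\widehat N$ of $|X|$. If $m=1$, then $\widehat N=|X|$. Otherwise, $\widehat N$ is the total size outside the seal blocks plus $\lfloor ms\mu\rfloor$. The guard then finds the unique integers $\chi^*\in[0,H)$ and $j$ with
\begin{equation}\label{eq:target}
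\Bigl\lceil\frac{T-\widehat N-Rd}{g}\Bigr\rceil=\chi^*+H\bigl(|X_J|+(R-1)d+j\bigr).
\end{equation}
It promotes exactly one packet in each group of $J$ so that $\chi$ becomes $\chi^*$. It then examines the seal blocks in order, each of which it sees in full before releasing any part of it. In the first block $t$ where one promotion makes $\lambda_t=j$, it makes that promotion. It skips any step that is impossible. This is an $(R,\ell)$-guard.

\textbf{Analysis}: \emph{(False alarm)} By Chebyshev's inequality and~\eqref{eq:h}, each of the following fails with probability at most $\eta$:
\[
|\widehat N-n\mu|\le\sigma\sqrt{n/\eta}+1,\qquad \bigl||X_J|-h\mu\bigr|\le M/8,\qquad \bigl||X|-\widehat N\bigr|\le\Delta .
\]
When they hold, \eqref{eq:target} gives
\[
|j-M/2|\le\bigl||X_J|-h\mu\bigr|+\frac{|\widehat N-n\mu|+1}{gH}+1\le\frac M4+3,
\]
so $1\le j\le M$.

The targets $\chi^*$ and $j$ depend only on $X$. Because of the offsets, the required change in each digit is uniform in $\mathbb Z_p$ and independent of $X$. The group has $r$ packets whose number is congruent to this change, and none of them has size $S_{K-1}$ with probability at most $(1-f_0)^r$. So all promotions in $J$ are possible, except with probability $\eta$. By Lemma~\ref{lem:seal}, outside a further event of probability $2\eta$, the guard makes its last promotion and obtains $\sum_t\lambda_t(Z^{(t)})=j$.

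Thus, with probability at least $1-6\eta$,
\[
\Psi(Z)=|X|+Rd+g\Bigl\lceil\frac{T-\widehat N-Rd}{g}\Bigr\rceil
\]
and $Z$ satisfies~\eqref{eq:test}. By averaging, some fixed choice of the offsets and the $\lambda_t$ has $\PP_{FA}\le\epsilon$. We make that choice public.

\emph{(Number of bits)} The expression in parentheses in~\eqref{eq:psi} is nondecreasing in $z$. Indeed, any insertion in $J$ raises $H|z_J|$ by at least $H$ and lowers $\chi$ by at most $H-1$. Hence, if $y\ge z$ are both accepted, then
\[
|y|-|z|\le\Psi(y)-\Psi(z)\le g-1+2\Delta .
\]
Since $HM\ge c\ell^{R-1}w$, we have $g-1\le Cb^*$. If $m=1$, then $\Delta=0$. If $m\ge2$, then $\tau\ge4$, and~\eqref{eq:bsq} gives $ms\le\ell\sqrt\tau\le C(b^*)^2$, so $\Delta\le Cb^*$. This proves the second property. An undetected insertion of more than $Cb^*$ bits therefore requires $Z$ itself to be rejected, which has probability at most $\epsilon$.
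\end{proof}

\section{Covert Insertion Against Every Guard}\label{sec:alice}
In this section, we show that no guard does better by more than a constant factor.

\begin{thm}\label{thm:alice}
Fix $f$, $R\ge1$, and $\epsilon\in(0,1/2)$. There is a constant $c>0$ such that, for all $1\le\ell\le n$ and every $(R,\ell)$-guard, Alice, who observes the whole flow, can insert $\lfloor cb^*\rfloor$ bits with $\PP_e\ge\frac12-\epsilon$.
\end{thm}

We use three lemmas. The first is a form of the chain argument behind Erd\H{o}s's Littlewood--Offord bound~\cite{erdos}. The second is a variant of the standard bound on the total influence of a monotone function (cf.~\cite{talagrand}). Both are proved in the Appendix.

Call a set \emph{$b$-thin} if it contains no $z\le y$ with $|y|-|z|\ge b$. Such a set has at most $b$ points on any chain.

\begin{lem}\label{lem:chain}
Let $C_0=(2f_0)^{-1/2}$. A vector $U\sim\nu$ in $\cS^N$ can be generated as $U=u_I$, where $u_0<u_1<\cdots$ is a random finite chain, $I$ is a random index, and $\pi=\max_k\PP(I=k\mid\text{chain})$ satisfies $\EE\pi\le C_0/\sqrt N$. In particular, a $b$-thin set has measure at most $C_0b/\sqrt N$.
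\end{lem}

For a nondecreasing function $F$, let $\partial_iF(x)$ be the increase in $F$ when coordinate $i$ goes from $S_1$ to $S_K$ and the other coordinates are those of $x$. For integers $L,m\ge1$, put
\[
\bar w=\min\{L,\sqrt{L\ln(em)}\}.
\]

\begin{lem}\label{lem:infl}
If $N\le L$ and $F:\cS^N\to[0,1]$ is nondecreasing, then, under $\nu$,
\[
\sum_{i}\EE(\partial_iF)^2\le C\bar w\,(\Var F+1/m).
\]
\end{lem}

The third lemma is the main step. Let $V=(V_1,V_2,\dots)\sim\nu$ consist of finitely many blocks, each of at most $L$ packets. The last $m$ blocks form the \emph{tail}, and the others form the \emph{head}. We write $z=(z',z'')$ for this split, and $W(z')=\{z'':(z',z'')\in W\}$ for a section of a set $W$.

A \emph{block guard} is a deterministic map $\Gamma$ on this space such that $\Gamma(v)\ge v$, at most $R$ packets are changed, and block $t$ of $\Gamma(v)$ depends only on $v_{\le t}$. Let $\val(W)$ be the maximum of $\PP(\Gamma(V)\in W)$ over block guards. A \emph{down-set} is a set that contains every point lying below one of its points.

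\begin{lem}\label{lem:main}
Fix $\eta\in(0,1)$. Let $D_1\supseteq D_1^-\supseteq D_2\supseteq D_2^-\supseteq\cdots$ be a finite sequence of down-sets, and let $W_j=D_j\setminus D_j^-$. Suppose that $\nu(W_j(z'))\le\eta$ for every $j$ and every head $z'$. Then
\[
\sum_j\bigl(\val(W_j)-4\eta\bigr)^+\le CL^{R-1}\bar w ,
\]
where $C$ depends only on $f$, $R$, and $\eta$.
\end{lem}

We first deduce the theorem, and then prove Lemma~\ref{lem:main}.

\begin{proof}[Proof of Theorem~\ref{thm:alice}]
Let $\eta=\epsilon/3$ and $b=\lfloor cb^*\rfloor$, where $c$ will be chosen small. We may assume that $b\ge1$. Then~\eqref{eq:bsq} gives $n/\ell\ge1/c^2$.

\textbf{Construction}: For $\mathcal A\subseteq\cS^n$, define the down-sets
\begin{align*}
D&=\{z\in\cS^n:\ z\le y\text{ for some }y\in\mathcal A\},\\
D^-&=\{z\in\cS^n:\ z\le y\text{ and }|y|-|z|\ge b\text{ for some }y\in\mathcal A\}.
\end{align*}
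The set $W=D\setminus D^-$ is $b$-thin. We will prove that
\begin{equation}\label{eq:anti}
\PP_0(W)\le2\epsilon\qquad\text{for every }\mathcal A.
\end{equation}

Given~\eqref{eq:anti}, Alice's strategy follows from the usual duality for couplings~\cite{strassen}. Form a network with a left and a right copy of $\cS^n$. Join the source to each left vertex $z$ with capacity $\PP_0(z)$, and join each right vertex $y$ to the sink with capacity $\PP_0(y)$. Join $z$ to $y$ with infinite capacity whenever $y\ge z$ and $|y|-|z|\ge b$. Consider a finite cut, and let $\mathcal A$ be its set of right vertices on the sink side. Its capacity is at least
\[
\PP_0(D^-)+1-\PP_0(\mathcal A)\ge1-\PP_0(W)\ge1-2\epsilon .
\]
By the max-flow min-cut theorem, there is a network flow $\phi$ of value at least $1-2\epsilon$. On input $z$, Alice outputs $y$ with probability $\phi(z,y)/\PP_0(z)$. With the remaining probability she inserts $b$ bits arbitrarily.

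\textbf{Analysis}: \emph{(Covertness)} Both $\PP_0$ and $\PP_1$ dominate the measure $y\mapsto\sum_z\phi(z,y)$. Hence $d_{TV}(\PP_0,\PP_1)\le2\epsilon$, and Alice is covert by~\eqref{eq:pe}. It remains to prove~\eqref{eq:anti}. After conditioning on the guard's randomness, we may assume that the guard is deterministic.

\emph{(Reduction to block guards)} Let $Q=\lceil R/\eta\rceil$ and $L=Q\ell$. Cut the flow into cells of $\ell$ consecutive packets, the last possibly shorter, and classify the cells by their index modulo $Q$. For some class, the probability that the guard pads a packet in that class is at most $R/Q\le\eta$. Call the cells of this class \emph{reserved}.

Write $X=(U,V)$, where $U$ lists the reserved packets. The maximal runs of unreserved packets are the blocks of $V$, and each has length at most $L$. The look-ahead from a block does not reach past the next reserved cell. So, for each fixed value of $U$, the guard acts on $V$ as a block guard. Writing $W(u)=\{v:(u,v)\in W\}$, we obtain
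\begin{equation}\label{eq:red}
\PP_0(W)\le\eta+\EE\val(W(U)).
\end{equation}

For small $c$, there are at least $n/(2Q)$ reserved packets and at least $n/(2L)$ blocks. Let the tail consist of the last
\[
m=2+\Bigl\lceil\frac{C_0^2b^2}{\eta^2\ell}\Bigr\rceil\le3+(C_0c/\eta)^2\tau
\]
blocks, where the inequality uses~\eqref{eq:bsq}. Since $\tau\le n/\ell$ and $n/\ell\ge1/c^2$, a small $c$ ensures both $m\le n/(2L)$ and $m\le3+\tau$. Thus the tail exists, and $\bar w\le Cw$ with $C$ independent of $c$.

Every block other than the first and the last has at least $\ell$ packets, so the tail has at least $(C_0b/\eta)^2$ packets. Sections of $W$ are $b$-thin. By Lemma~\ref{lem:chain}, every section obtained by fixing $u$ and the head has measure at most $\eta$.

\emph{(Summing along a chain)} Write $U=u_I$ as in Lemma~\ref{lem:chain}. Since $|u_{k+b}|-|u_k|\ge b$, we have
\[
D(u_k)\supseteq D^-(u_k)\supseteq D(u_{k+b}).
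\]
Apply Lemma~\ref{lem:main} to each residue class of $k$ modulo $b$. This gives
\[
\sum_k\bigl(\val(W(u_k))-4\eta\bigr)^+\le Cb\,\ell^{R-1}w .
\]
Combining this with~\eqref{eq:red} and $\EE\pi\le C_0\sqrt{2Q/n}$ yields
\[
\PP_0(W)\le5\eta+\EE\pi\cdot Cb\,\ell^{R-1}w\le5\eta+C'b/b^*,
\]
where $C'$ does not depend on $c$. Taking $c\le\eta/C'$ proves~\eqref{eq:anti}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The blocks are independent. By backward induction, $\val(W_j)$ is therefore attained by a block guard $\Gamma_j$ whose action on block $t$ depends only on that block, its earlier \emph{output} $z_{<t}$, and its remaining budget $r\in\{0,\dots,R\}$. We will discard inputs of probability at most $4\eta$ and count the remaining preimages of each output.

\emph{(Step 1: The output locates the padded blocks)} Fix $j$, and let $Z=\Gamma_j(V)$. Let $\mathcal T_j(z)$ be the set of blocks in which at least one $v\in\Gamma_j^{-1}(z)$ differs from $z$. We claim that
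\begin{equation}\label{eq:list}
\EE\,\#\mathcal T_j(Z)\le C_1,
\end{equation}
however many blocks there are.

Given $z_{<t}$, call $r$ \emph{feasible at $t$} if some input prefix produces $z_{<t}$ and leaves budget $r$. For feasible $r$, let $\mathcal M_{t,r}$ be the set of values of block $t$ that the guard modifies in state $(z_{<t},r)$, and let $\mathcal I_{t,r}$ be the set of their images. For infeasible $r$, let both sets be empty. The sets depend only on $z_{<t}$. Changing at most $R$ packets changes the measure of a point by a factor of at most $\rho=f_0^{-R}$, so
\begin{equation}\label{eq:im}
\nu(\mathcal I_{t,r})\le\rho\,\nu(\mathcal M_{t,r}).
\end{equation}
Let $\Phi_r$ count the blocks $t$ with $Z_t\in\mathcal I_{t,r}$, and let $\Lambda_r$ count those with $Z_t\in\mathcal M_{t,r}$. Then $\#\mathcal T_j(Z)\le\sum_r\Phi_r$.

Suppose that $\Lambda_r$ counts two blocks $t<t'$. Take an input prefix which shows that $r$ is feasible at $t'$. Its budget just before block $t$ cannot be $r$. Otherwise it would spend nothing in block $t$, so its block $t$ would equal $Z_t$, and the guard modifies that value at budget $r$. Its budget before block $t$ thus exceeds $r$. Hence the guard pads this input in some block of $[t,t')$ while holding a budget $r'>r$, and $\Phi_{r'}$ counts that block. Applying this to consecutive blocks counted by $\Lambda_r$ gives
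\[
\Lambda_r\le1+\sum_{r'>r}\Phi_{r'} .
\]
Now $Z_t=V_t$ for all but at most $R$ blocks, and $V_t$ is independent of $Z_{<t}$. By~\eqref{eq:im},
\[
\EE\Phi_r\le R+\sum_t\EE\,\nu(\mathcal I_{t,r})\le R+\rho(R+\EE\Lambda_r)\le R+\rho\Bigl(R+1+\sum_{r'>r}\EE\Phi_{r'}\Bigr).
\]
Downward induction on $r$ proves~\eqref{eq:list}.

\emph{(Step 2: A successful guard makes a visible jump)} For a head $z'$ and an integer $a\in[0,1/\eta]$, consider those sections $D_j^-(z')$ whose measure lies in $[a\eta,(a+1)\eta)$. They are nested. Let $E_a(z')$ be the smallest of them, or the empty set if there are none. For tail blocks $t$, define
\[
F^a(z',z'')=\II_{\{z''\notin E_a(z')\}},\qquad F^a_t(z_{\le t})=\EE F^a(z_{\le t},V_{>t}).
\]
These functions are nondecreasing in the tail coordinates. A \emph{jump} of $z$ is a triple $(a,t,x)$ such that $t$ is a tail block, $x\le z_t$, and
\[
F_t^a(z_{<t},z_t)-F_t^a(z_{<t},x)\ge\eta/R .
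\]
Its \emph{order} is the number of packets in which $x$ and $z_t$ differ. This definition does not involve $j$.

Fix $j$ again, let $Z=\Gamma_j(V)$, and put $a=\lfloor\nu(D_j^-(Z'))/\eta\rfloor$. This integer is a function of the head $V'$. By the definition of $E_a$ and the hypothesis of the lemma,
\[
E_a(Z')\subseteq D_j^-(Z'),\qquad \nu\bigl(D_j(Z')\setminus E_a(Z')\bigr)\le2\eta .
\]
If $Z\in W_j$, then $Z''\notin E_a(Z')$. Also $V''\in D_j(Z')$, because $V''\le Z''$. Since $V''$ is independent of $Z'$, outside an event of probability at most $2\eta$ the condition $Z\in W_j$ implies
\[
1=F^a(Z',Z'')-F^a(Z',V'')=\sum_{t\text{ in the tail}}\xi_t,
\]
where $\xi_t=F^a(Z_{\le t},V_{>t})-F^a(Z_{<t},V_{\ge t})\in\{0,1\}$. The conditional mean of $\xi_t$ is
\[
\bar\xi_t=\EE[\xi_t\mid V_{\le t}]=F_t^a(Z_{<t},Z_t)-F_t^a(Z_{<t},V_t),
\]
and it is nonzero for at most $R$ blocks. Therefore
\[
\EE\sum_t\xi_t\,\II_{\{\bar\xi_t<\eta/R\}}=\EE\sum_t\bar\xi_t\,\II_{\{\bar\xi_t<\eta/R\}}\le\eta .
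\]
So, outside an event of probability at most $3\eta$, the condition $Z\in W_j$ implies that some $(a,t,V_t)$ is a jump of $Z$.

\emph{(Step 3: Jumps are scarce)} Let $N_r(z)$ be the number of jumps of $z$ of order $r$, for $1\le r\le R$. Given such a jump, pass from $z_t$ to $x$ by lowering one packet at a time. Some step lowers $F_t^a$ by at least $\eta/R^2$. If this step starts at $y$ and changes packet $i$, then $\partial_iF_t^a(z_{<t},y)\ge\eta/R^2$. A pair $(y,i)$ arises from at most $K^{2R}L^{r-1}$ pairs $(z_t,x)$, and $\nu(z_t)\le\rho\,\nu(y)$. Hence
\[
\EE N_r(V)\le CL^{r-1}\sum_a\ \sum_{t\text{ in the tail}}\ \sum_{i\text{ in block }t}\EE\bigl(\partial_iF_t^a(V_{\le t})\bigr)^2 .
\]
Apply Lemma~\ref{lem:infl} to block $t$, conditionally on $V_{<t}$. For fixed $a$, the sequence $F_t^a(V_{\le t})$ is a martingale with values in $[0,1]$, so its expected conditional variances sum to at most $1$. The $m$ terms $1/m$ also sum to $1$. There are at most $1+1/\eta$ values of $a$, so
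\begin{equation}\label{eq:jumps}
\EE N_r(V)\le CL^{r-1}\bar w .
\end{equation}

\emph{(Step 4: Counting preimages)} Call a pair $(j,v)$ \emph{good} if $z=\Gamma_j(v)$ satisfies three conditions: $z\in W_j$, $\#\mathcal T_j(z)\le C_1/\eta$, and some $(a,t,v_t)$ is a jump of $z$. By~\eqref{eq:list}, Markov's inequality, and Step~2,
\[
\PP\bigl((j,V)\text{ is good}\bigr)\ge\val(W_j)-4\eta .
\]
We now count the good pairs with a given output $z$. The sets $W_j$ are disjoint, so $z$ determines $j$ and hence $\mathcal T_j(z)$. To specify $v$, choose a jump of some order $r$, which fixes $v_t$. Then choose the at most $R-r$ other changed packets and their original sizes. These packets lie in the blocks of $\mathcal T_j(z)$, so there are at most $(1+KLC_1/\eta)^{R-r}$ choices. Since $\nu(v)\le\rho\,\nu(z)$,
\[
\sum_j\bigl(\val(W_j)-4\eta\bigr)^+\le\sum_{(j,v)\text{ good}}\nu(v)\le C\sum_{r=1}^RL^{R-r}\,\EE N_r(V).
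\]
Inequality~\eqref{eq:jumps} completes the proof.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{The trade-off between padding and look-ahead}
Combining Theorem~\ref{thm:alice} with Theorem~\ref{thm:guard}, the latter applied with any error level below $\frac12-\epsilon$, gives the following.

\begin{cor}
For fixed $f$, $R\ge1$, and $\epsilon\in(0,1/2)$, and for all $1\le\ell\le n$,
\[
\lfloor cb^*\rfloor\le B(n,R,\ell)\le Cb^* .
\]
\end{cor}

Three ranges of the look-ahead illustrate the formula.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Look-ahead & Order of $b^*$\\
\hline
$\ell\le\ln n$ & $\sqrt n/\ell^{R}$\\
$\ln n\le\ell\le n^{\alpha}$, with $0<\alpha<1/(2R)$ fixed & $\sqrt{n/\ln n}\,/\ell^{R-1/2}$\\
$\ell\ge n^{1/(2R)}$ & $\sqrt n/\ell^{R-1/2}$\\
\hline
\end{tabular}
\end{center}
In particular, $B(n,1,n)=\mathcal O(1)$. Next, put $x=n/\ell^{2R-1}$. By~\eqref{eq:bsq}, $x/\ln(e+x)\le(b^*)^2\le x$. So, for fixed $R\ge2$, the smallest look-ahead at which $B(n,R,\ell)=0$ is $\Theta(n^{1/(2R-1)})$.

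\subsection{Dependent packet sizes}
Theorem~3 of~\cite{source} concerns an arbitrary dependent flow. Let $c(n)$ be the expected number of packets that have at least two possible sizes given the past. The proof of that theorem asserts that Alice can insert order $c(n)/\sqrt n$ bits on average while the relative entropy $\mathcal D(\PP_1\|\PP_0)$ stays bounded. This assertion needs further hypotheses.

Take the guard of Theorem~\ref{thm:guard} with $R=2$, and with $n$ and $\ell$ such that $Cb^*<1$. Let $\PP_0$ be the law of $Z$ conditioned on acceptance. Its support is an antichain, so every scheme that inserts a bit with positive probability has $\mathcal D(\PP_1\|\PP_0)=\infty$. On the other hand, each flow has probability at most $2(1+Kn)^2(\max f)^n$, so the entropy of $\PP_0$ is $\Omega(n)$. By the chain rule, the entropy is at most $c(n)\ln K$. Hence $c(n)=\Omega(n)$.

Conditioning an i.i.d.\ flow on its total size gives a simpler counterexample. The present one shows that the obstruction can be created by changing two packets, outside an event of probability $\epsilon$.

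\subsection{Scope of the two bounds}
Theorem~\ref{thm:guard} holds whatever key or flag bits Alice and Bob use. It concerns bit insertion only, and does not limit header or timing channels.

In Theorem~\ref{thm:alice}, Alice may leave the flow unchanged instead of making her arbitrary insertion. She then remains covert, uses only sizes in $\cS$, and inserts $\lfloor cb^*\rfloor$ bits with probability at least $1-2\epsilon$. To strip these bits, Bob needs the original sizes. For $K=2$, the hidden flag bit of~\cite{source} suffices. For general $K$, a hidden field of $\lceil\log_2K\rceil$ bits per packet suffices.

\section{Future Work}\label{sec:future}
The functions in Lemma~\ref{lem:seal} are random and have exponentially many terms in $w$. We do not know whether a guard and a test that run in polynomial time can attain $b^*$. Our lower bound lets Alice see the whole flow, and the answer may be smaller when her look-ahead is also limited. Finally, our constants depend on $R$, so the case where $R$ grows with $n$ remains open.

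\section{Conclusion}\label{sec:con}
We considered i.i.d.\ packet sizes with finite support, a keyless guard that pads a fixed number $R$ of packets with look-ahead $\ell$, and a covert sender who sees the whole flow and can only enlarge packets. With no computational limits, the best guard leaves her $b^*$ bits, up to constant factors and rounding. The square root law survives all such guards exactly when the look-ahead is bounded. With a look-ahead of order $n^{1/3}$, two padded packets prevent covert insertion altogether.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:seal}]
Let $q=f(S_K)$, $\gamma=f_0^2/4$, and $\delta=\sqrt\eta/4$. We use only the first $m'=\min\{m,\lfloor e^{\gamma s}\rfloor\}$ blocks and set $\lambda_t=0$ on the others. Let
\[
k=\bigl\lfloor\delta q\sqrt{s\ln(em')}\bigr\rfloor .
\]
For large $s$, we have $c\min\{s,\sqrt{s\ln(em)}\}\le k\le qs/4$.

Independently for each $t\le m'$, draw a Poisson number of \emph{terms}, with a mean $\beta$ chosen below. A term is a uniform element of $\{1,\dots,s\}^k$ with an independent uniform label in $\{1,\dots,M\}$. A block \emph{satisfies} a term if all the listed packets have size $S_K$. Let $\lambda_t$ be the sum of the labels of the satisfied terms. This function is nondecreasing.

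Let $a_t$ be the number of packets of size $S_K$ in block $t$. Given the block, the number of satisfied terms is Poisson with mean $\theta_t=\beta(a_t/s)^k$. Choose $\beta$ so that $\theta=\sum_{t\le m'}\theta_t$ has mean $\eta/4$ under $\nu$. Jensen's inequality gives $\EE(a_t/s)^k\ge q^k$. The inequality $1+u\le e^u$ and Hoeffding's lemma give
\[
\EE(a_t/s)^{2k}\le q^{2k}\,\EE\exp\Bigl(\frac{2k(a_t-qs)}{qs}\Bigr)\le q^{2k}\exp\Bigl(\frac{k^2}{2q^2s}\Bigr)\le q^{2k}(em')^{\delta^2/2}.
\]
Since $u^{\alpha}\le1+\alpha u$ for $u\ge1$ and $\alpha\in[0,1]$, it follows that
\[
\frac{\Var\theta}{(\EE\theta)^2}\le\frac{(em')^{\delta^2/2}-1}{m'}\le\frac{e\delta^2}{2}\le\frac\eta8 .
\]
Let $\mathcal G$ be the event that $\eta/8\le\theta\le3\eta/8$ and that each of the first $m'$ blocks has at least $qs/2$ packets of size $S_K$ and at least $f_0s/2$ packets of size $S_{K-1}$. By Chebyshev's and Hoeffding's inequalities, $\mathcal G$ fails with probability at most $\eta/2+2m'e^{-2\gamma s}$. This is at most $\eta$ for large $s$.

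Fix a point of $\mathcal G$ and a label $j$. The probability that any term is satisfied is at most $\theta\le\eta/2$. Consider a packet $i$ of size $S_{K-1}$ in a block $t\le m'$. Promoting it newly satisfies exactly those terms that list $i$ and otherwise list only packets of size $S_K$. Their number is Poisson with mean
\[
\theta_t'=\theta_t\bigl((1+1/a_t)^k-1\bigr).
\]
Since $k/s\le k/a_t\le1/2$, we have $\theta_tk/s\le\theta_t'\le1$. There is exactly one such term, and its label is $j$, with probability
\[
\theta_t'e^{-\theta_t'}/M\ge\theta_tk/(esM).
\]
Different packets correspond to disjoint families of terms, so these events are independent. The probability that none of them occurs is at most
\[
\exp\Bigl(-\frac{f_0s}{2}\cdot\frac{\theta k}{esM}\Bigr)\le\exp\Bigl(-\frac{f_0\eta k}{16eM}\Bigr).
\]
This is at most $\eta/2$ when $c_1$ is small. Finally, increase $s_0$ so that $M\ge1$.
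\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $f$ as a mixture that gives weight $2f_0$ to the uniform pmf on $\{S_1,S_2\}$. Declare each coordinate \emph{free} independently with probability $2f_0$, and draw the other coordinates from the remaining component of the mixture. Order the $N'$ free coordinates uniformly at random. Let $u_k$ give size $S_2$ to the first $k$ of them and size $S_1$ to the rest. Given the chain, let $I$ be binomial with parameters $N'$ and $1/2$. Then $u_I\sim\nu$ and $\pi\le(N'+1)^{-1/2}$. Therefore
\[
(\EE\pi)^2\le\EE\frac1{N'+1}\le\frac1{2f_0(N+1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
Let $G=(F-\EE F)\,|F-\EE F|$. Then $G$ is nondecreasing, $|G|\le1$, and $\EE|G|=\Var F$. For reals $u\ge v$ we have $(u-v)^2\le2(u|u|-v|v|)$, so $(\partial_iF)^2\le2\,\partial_iG$.

Let $X\sim\nu$. Condition on all coordinates but the $i$th, and regard $G$ as a function of that coordinate. Its covariance with $X_i$ is
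\[
\sum_{u<v}f(u)f(v)(v-u)\bigl(G(v)-G(u)\bigr)\ge f_0^2\,\partial_iG .
\]
Put $\Sigma=|X|-N\mu$ and $A=(S_K-S_1)\bar w$. Averaging and summing over $i$ gives
\[
\frac{f_0^2}2\sum_i\EE(\partial_iF)^2\le\EE[G\Sigma]\le A\Var F+\EE\bigl[|\Sigma|\,\II_{\{|\Sigma|>A\}}\bigr].
\]
If $\bar w=L$, the last term is zero. Otherwise, Hoeffding's inequality gives $\PP(|\Sigma|>A)\le2/(em)^2$. By the Cauchy--Schwarz inequality, the last term is then at most $\sigma\sqrt{2L}/(em)\le\sigma\bar w/m$.
\end{proof}

\end{document}
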